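\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\coscov}{\mathrm{cos}}
\newcommand{\FejesToth}{Fejes T\'{o}th}

\title{A volumetric zone theorem for algebraic hypersurfaces, up to an absolute constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kunisky (2026) conjectured a volumetric form of \FejesToth's zone conjecture, and a companion inequality for the distance from a Gaussian point to $n$ hyperplanes.
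We prove such statements for every algebraic hypersurface of degree $n$, in every dimension and at every width, with the loss of an absolute constant.
The $t$-neighborhood of the zero set of a polynomial of degree $n$ has standard Gaussian measure at most that of a central slab of half-width $4nt$.
On the sphere, the $\alpha$-neighborhood of the zero set of a homogeneous polynomial of degree $n$ has measure at most that of one zone of half-width $8n\alpha$, and at most that of $13n$ evenly spaced zones of half-width $\alpha$.
Up to the constants, this turns the polynomial zone theorem of Glazyrin, Karasev, and Polyanskii (2023), which finds one point far from the zero set, into an optimal bound on the measure of such points.
For Gaussian vectors with a nondegenerate imaginary part of scalar covariance, we obtain a volumetric plank inequality for several polynomials and unequal widths, with the best possible constant.
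The proofs count polynomial multiples in Fock space.
Kunisky's exact conjectures for hyperplanes are not settled here.
\end{abstract}

\section{Introduction}

Let $X \sim \N(0,I_d)$, and let $P$ be a polynomial of degree $n \geq 1$ in $d$ variables, with real or complex coefficients.
For $w \in \CC^d$, define
\[
  \delta_P(w) := \min\{|w-z| : z \in \CC^d,\ P(z) = 0\}.
\]
At a real point, $\delta_P$ is at most the distance to the real zeros of $P$, so lower bounds on $\delta_P$ apply to that distance too.
We ask how small the random variable $\delta_P(X)$ can be when only the degree is prescribed.

If $P(z) = \prod_{j=1}^n \langle z,u_j\rangle$ for real unit vectors $u_j$ with Gram matrix $\Sigma$, then $\delta_P(X)$ has the law of the Gaussian minimum $M(\Sigma) := \min_j |h_j|$, where $h \sim \N(0,\Sigma)$.
Litvak \cite{Litvak} asked which $\Sigma$ minimizes its moments.
Kunisky showed that the regular simplex is not the answer, and proposed instead the matrix $\Sigma^{\coscov}_n$ with entries $\cos(\pi(j-k)/n)$.

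\begin{conjecture}[Conjecture 3.1 of \cite{Kunisky}]
\label{conj:kunisky}
For every $n \times n$ correlation matrix $\Sigma$, the variable $M(\Sigma)$ stochastically dominates $M(\Sigma^{\coscov}_n)$.
\end{conjecture}

He reduced this to a \emph{volumetric zone conjecture}: among unions of $n$ spherical zones of a given width, the largest is that of evenly spaced zones around a common subsphere of codimension two.
The covering version is the conjecture of \FejesToth\ \cite{FT}, proved by Jiang and Polyanskii \cite{JP}.
It turned out to have little to do with linearity.
Glazyrin, Karasev, and Polyanskii \cite{GKP} showed that, for any real polynomial of degree $n$ not vanishing identically on the sphere, some point of the sphere is at angular distance at least $\pi/(2n)$ from its zeros.

The goal of this paper is to show that, up to an absolute constant, the volumetric statement is also a fact about all polynomials.
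Writing $g \sim \N(0,1)$, we prove that
\begin{equation}
\label{eq:intro}
  \PP[\delta_P(X) > t] \geq \PP[|g| > 4nt] \quad \text{for all } d,\ n, \text{ and } t > 0,
\end{equation}
together with a counterpart on the sphere.
The constant $4$ cannot be replaced by one smaller than $1$.
The main content of \eqref{eq:intro} is in the range $nt \geq 1$.
There the neighborhood of the zero set may contain almost all of the measure, and estimates linear in the width say nothing.
Inequality \eqref{eq:intro} says that a set of measure $\exp(-O(n^2t^2))$ nevertheless stays uncovered, whatever the dimension.

We do not prove Conjecture~\ref{conj:kunisky}.
What follows from \eqref{eq:intro} is that its conclusion holds for all polynomials of degree $n$ once $\Sigma^{\coscov}_n$ is replaced by $\Sigma^{\coscov}_{7n}$.
In this generality some loss is necessary, as we explain in Section~\ref{sec:constants}.

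\paragraph{Organization}
First, we prove an averaged inequality for the distance to a zero set (Theorem~\ref{thm:key}), from which everything else is derived.
Second, we prove \eqref{eq:intro} (Theorem~\ref{thm:gaussian}).
Third, we prove the spherical version, with constant $8$ for homogeneous polynomials and $16$ in general (Theorem~\ref{thm:sphere}).
Fourth, we prove a sharp inequality for complex Gaussian vectors (Theorem~\ref{thm:complex}).
Finally, we discuss earlier work and the constants (Section~\ref{sec:discussion}).

\paragraph{Notation}
For $z,w \in \CC^d$, we write $z \cdot w = \sum_j z_jw_j$ and $|z|^2 = z \cdot \overline z$.
Throughout, $X,Y \sim \N(0,I_d)$ are independent and $g \sim \N(0,1)$.
For an integer $k \geq 1$, $G_k$ is a sum of $k$ independent exponential variables of mean one, independent of $X$ and $Y$.
Its distribution function is
\[
  F_k(s) := \PP[G_k \leq s] = e^{-s}\sum_{j \geq k} \frac{s^j}{j!} \leq \frac{s^k}{k!} \quad \text{for } s \geq 0.
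\]
We write $\sigma_{d-1}$ for the uniform probability measure on the unit sphere $\SS^{d-1} \subset \RR^d$.

\section{An averaged distance inequality}

We attach to each polynomial a function with values in $[0,1]$.
It is small near the zeros for a local reason, and its Gaussian average is large for a reason of dimension counting.

Let $\F$ be the \emph{Fock space} of entire functions on $\CC^d$ with
\[
  \|f\|^2 := \pi^{-d}\int_{\CC^d} |f(z)|^2 e^{-|z|^2}\,dz < \infty.
\]
We use three standard facts about it (see \cite[Chapter 1]{Folland}).
The monomials $z^{\nu}/\sqrt{\nu!}$ form an orthonormal basis.
The functions $e_w(z) := \exp(z\cdot \overline w - |w|^2/2)$ are unit vectors, and $\langle f,e_w\rangle = f(w)e^{-|w|^2/2}$.
Lastly, the maps
\[
  (U_wf)(z) := f(z+w)\exp(-z \cdot \overline w - |w|^2/2)
\]
are unitary, since $|(U_wf)(z)|^2e^{-|z|^2} = |f(z+w)|^2e^{-|z+w|^2}$.

For a nonzero polynomial $Q$, let $\Pi_Q$ be the orthogonal projection onto the closure of the space of those $f \in \F$ for which $f/Q$ is entire.
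Define
\begin{equation}
\label{eq:beta}
  \beta_Q(w) := \|\Pi_Q e_w\|^2
  = \sup\left\{ |f(w)|^2e^{-|w|^2} : \|f\| = 1,\ f/Q \text{ entire} \right\}.
\end{equation}

\begin{proposition}[Decay near a zero]
\label{prop:local}
If $Q$ vanishes to order at least $k$ at $z_0 \in \CC^d$, then $\beta_Q(w) \leq F_k(|w-z_0|^2)$ for all $w \in \CC^d$.
\end{proposition}

\begin{proof}
Take $f$ as in \eqref{eq:beta}, and put $h = U_{z_0}f$ and $v = w-z_0$.
Then $\|h\| = 1$, and the Taylor series of $h$ at the origin has no terms of degree less than $k$.
By the Cauchy--Schwarz inequality in the monomial basis,
\[
  |f(w)|^2e^{-|w|^2} = |h(v)|^2e^{-|v|^2}
  \leq e^{-|v|^2}\sum_{|\nu| \geq k}\frac{|v^\nu|^2}{\nu!}
  = e^{-|v|^2}\sum_{j \geq k}\frac{|v|^{2j}}{j!}. \qedhere
\]
\end{proof}

For $a > 0$ and $b \geq 0$, define $q(a,b) \in (0,1)$ by
\begin{equation}
\label{eq:q}
  \frac{1+q(a,b)}{1-q(a,b)} = \sqrt{(1+4a^2)(1+4b^2)}.
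\end{equation}

\begin{proposition}[Gaussian average]
\label{prop:global}
If $Q$ is a nonzero polynomial of degree $N$, then for all $a > 0$ and $b \geq 0$,
\[
  \EE[\beta_Q(aX+ibY)] \geq q(a,b)^N.
\]
\end{proposition}

\begin{proof}
Write $W = aX+ibY$ and $q = q(a,b)$.
Let $T$ be the expectation of the rank-one projection onto $e_W$.
This is a positive operator on $\F$ of trace one, and
\[
  (Tf)(z) = \EE\left[f(W)\exp(z\cdot\overline W - |W|^2)\right],
  \qquad
  \EE[\beta_Q(W)] = \Tr(\Pi_QT).
\]
We first find the eigenspaces of $T$.
Put
\[
  A = \sqrt{1+4a^2}, \quad B = \sqrt{1+4b^2}, \quad \tau = \frac{A-B}{A+B}, \quad \psi(z) = \exp\left(\frac{\tau}{2}\, z\cdot z\right).
\]
Then $q = (AB-1)/(AB+1)$.
Since $|\tau| < 1$, the product of $\psi$ with any polynomial or with any $e^{\xi\cdot z}$ belongs to $\F$.
We claim that, with $\kappa = (a^2-b^2)(1-q)^2$,
\begin{equation}
\label{eq:generating}
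  T\left(e^{\xi\cdot z}\psi\right) = (1-q)^d \exp\left(q\,\xi\cdot z + \frac{\kappa}{2}\,\xi\cdot\xi\right)\psi
  \quad\text{for all } \xi \in \CC^d.
\end{equation}

Both sides factor over the coordinates, so we may take $d = 1$.
The left side, evaluated at $z$, is then the Gaussian integral
\[
  \frac{1}{2\pi}\int_{\RR^2}\exp\left(-\frac12 v^{\top}Kv + \ell^{\top}v\right)dv
  = \frac{\exp(\frac12\ell^{\top}K^{-1}\ell)}{\sqrt{\det K}},
\]
where
\[
  K = \begin{pmatrix} 1+(2-\tau)a^2 & -i\tau ab \\ -i\tau ab & 1+(2+\tau)b^2\end{pmatrix},
  \qquad
  \ell = \begin{pmatrix} a(\xi+z) \\ ib(\xi-z)\end{pmatrix}.
\]
The real part of $K$ is positive definite.
The square root is the positive one, because the determinant stays positive as the off-diagonal entries are scaled to zero.
We have
\[
  \det K = (1+2a^2)(1+2b^2)-\tau(a^2-b^2) = \frac{(AB+1)^2}{4} = \frac{1}{(1-q)^2}
\]
and
\[
  (\det K)\,\ell^{\top}K^{-1}\ell
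  = (a^2-b^2+4\tau a^2b^2)z^2 + 2(a^2+b^2+4a^2b^2)\xi z + (a^2-b^2)\xi^2.
\]
The first two coefficients simplify to
\begin{align*}
  a^2-b^2+4\tau a^2b^2 &= \frac{\tau}{4}\left((A+B)^2+(A^2-1)(B^2-1)\right) = \tau\det K, \\
  a^2+b^2+4a^2b^2 &= \frac{A^2B^2-1}{4} = q\det K,
\end{align*}
which proves \eqref{eq:generating}.

For fixed $z$, we may differentiate \eqref{eq:generating} in $\xi$ under the Gaussian integral.
At $\xi = 0$ this gives
\[
  T(z^\nu\psi) = (1-q)^d\left(q^{|\nu|}z^\nu + \text{terms of lower degree}\right)\psi.
\]
Let $V_m = \{p\psi : \deg p \leq m\}$, let $E_m$ be the orthogonal projection onto $V_m$, and set $V_{-1} = \{0\}$ and $E_{-1} = 0$.
Then $T$ preserves each $V_m$ and acts on $V_m/V_{m-1}$ as the scalar $(1-q)^dq^m$.
Being self-adjoint, it acts as that scalar on the orthogonal complement of $V_{m-1}$ in $V_m$.
It also preserves the orthogonal complement of all the $V_m$, and is positive there.
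Thus
\begin{equation}
\label{eq:layers}
  T \succeq (1-q)^d\sum_{m \geq 0}q^m(E_m-E_{m-1}) = (1-q)^{d+1}\sum_{m\geq 0}q^mE_m.
\end{equation}

Now we count.
For $m \geq N$, the space $QV_{m-N}$ has dimension $\binom{m-N+d}{d}$, and it lies both in $V_m$ and in the range of $\Pi_Q$.
Extending an orthonormal basis of it to one of $V_m$ shows that $\Tr(\Pi_QE_m) \geq \binom{m-N+d}{d}$.
By \eqref{eq:layers},
\[
  \Tr(\Pi_QT) \geq (1-q)^{d+1}\sum_{m \geq N}\binom{m-N+d}{d}q^m = q^N. \qedhere
\]
\end{proof}

The dimension cancels exactly in the last line.
We apply the two propositions to \emph{powers} of the given polynomials.

\begin{theorem}
\label{thm:key}
Let $P_1,\dots,P_m$ be polynomials on $\CC^d$ of degrees $n_1,\dots,n_m \geq 1$, and let $k_1,\dots,k_m$ be positive integers.
For all $\varepsilon > 0$ and $\eta \geq 0$,
\begin{equation}
\label{eq:key}
  \EE\left[\min_{1\leq j\leq m} F_{k_j}\left(\frac{\delta_{P_j}(X+i\eta Y)^2}{\varepsilon^2}\right)\right]
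  \geq q\left(\frac1\varepsilon,\frac\eta\varepsilon\right)^{\sum_j k_jn_j}.
\end{equation}
In particular, for a polynomial $P$ of degree $n \geq 1$, every integer $k \geq 1$, and every $\varepsilon > 0$,
\begin{equation}
\label{eq:real-key}
  \PP\left[\delta_P(X)^2 \geq \varepsilon^2G_k\right] \geq e^{-kn\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q(z) = \prod_j P_j(\varepsilon z)^{k_j}$.
If $P_j(z_0) = 0$, then $Q$ vanishes to order at least $k_j$ at $z_0/\varepsilon$.
By Proposition~\ref{prop:local}, $\beta_Q(w/\varepsilon) \leq F_{k_j}(\delta_{P_j}(w)^2/\varepsilon^2)$ for all $w$ and $j$.
Proposition~\ref{prop:global} with $a = 1/\varepsilon$ and $b = \eta/\varepsilon$ now gives \eqref{eq:key}.

For \eqref{eq:real-key}, take $m = 1$ and $\eta = 0$.
Then \eqref{eq:q} reads $q/(1-q)^2 = \varepsilon^{-2}$.
Writing $q = e^{-s}$, this says that $\varepsilon = 2\sinh(s/2) \geq s$, so $q \geq e^{-\varepsilon}$.
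\end{proof}

\section{Stochastic domination in Gaussian space}

We use \eqref{eq:real-key} with $k = 1$ for narrow neighborhoods, and with $k$ of order $n^2t^2$ for wide ones.
The first case needs an elementary comparison.

\begin{proposition}
\label{prop:elementary}
For $0 \leq r \leq 0.55$, we have $\sqrt{e}\,(1-e^{-\sqrt2\,r}) \leq \PP[|g| \leq 4r]$.
\end{proposition}

\begin{proof}
Both sides vanish at $r = 0$.
The derivative of the right side divided by that of the left side is
\[
  \frac{4}{\sqrt{\pi e}}\exp\left(\sqrt2\,r-8r^2\right).
\]
This ratio is log-concave and exceeds $1$ at $r = 0$.
So the right side minus the left side first increases and then decreases, and it suffices to check $r = 0.55$.
There the left side is less than $0.9$ and the right side is greater than $0.97$.
\end{proof}

\begin{theorem}[Gaussian volumetric plank theorem]
\label{thm:gaussian}
For every $d \geq 1$, every polynomial $P$ of degree $n \geq 1$ in $d$ variables, and every $t > 0$,
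\[
  \PP[\delta_P(X) \leq t] \leq \PP[|g| \leq 4nt].
\]
\end{theorem}

\begin{proof}
Put $r = nt$.
With $k = 1$, inequality \eqref{eq:real-key} says that
\[
  \EE\left[\exp(-\delta_P(X)^2/\varepsilon^2)\right] \leq 1-e^{-n\varepsilon}.
\]
Taking $\varepsilon = \sqrt2\,t$ and using Markov's inequality, we get $\PP[\delta_P(X) \leq t] \leq \sqrt e\,(1-e^{-\sqrt2\,r})$.
By Proposition~\ref{prop:elementary}, this proves the theorem when $r \leq 0.55$.

Suppose that $r > 0.55$.
Let $y = 0.15$ and $k = \lceil r^2/y\rceil$, so that $k \geq 3$ and $r^2 \leq yk$.
By \eqref{eq:real-key} with $\varepsilon = 1/n$,
\[
  e^{-k} \leq \PP[n^2\delta_P(X)^2 \geq G_k] \leq \PP[\delta_P(X) > t] + F_k(yk).
\]
Consecutive terms of the series for $F_k(yk)$ have ratio at most $y$.
Using $k! \geq \sqrt{2\pi k}\,(k/e)^k$, we find
\[
  F_k(yk) \leq \frac{(ye^{1-y})^k}{(1-y)\sqrt{2\pi k}} \leq 0.3\,e^{-k},
\]
because $ye^{1-y} < 0.36 < e^{-1}$ and $0.85\sqrt{6\pi} > 3.6$.
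Since $k \leq 1+20r^2/3$, it follows that
\[
  \PP[\delta_P(X) > t] \geq 0.7\,e^{-k} \geq \frac14 e^{-20r^2/3}.
\]
On the other hand, the standard Gaussian tail bound gives
\[
  \PP[|g| > 4r] \leq \frac{e^{-8r^2}}{2\sqrt{2\pi}\,r} \leq \frac{e^{-4r^2/3}}{5r}\cdot e^{-20r^2/3}.
\]
The factor $e^{-4r^2/3}/(5r)$ is decreasing, and is less than $0.244$ at $r = 0.55$.
This completes the proof.
\end{proof}

\begin{corollary}
\label{cor:cosine}
For every polynomial $P$ of degree $n \geq 1$, the variable $\delta_P(X)$ stochastically dominates $M(\Sigma^{\coscov}_{7n})$.
Also, for all $d \geq 2$ and $p > 0$,
\[
  \left(\frac{1}{4n}\right)^p\EE[|g|^p] \leq \inf_{\deg P = n}\EE[\delta_P(X)^p] \leq \left(\frac{\pi}{2n}\right)^p\EE[|g|^p].
\]
\end{corollary}

\begin{proof}
Let $\rho^2 \sim \chi^2(2)$ and $\phi \sim \Unif([0,\pi/2])$ be independent.
By \cite[Proposition 2.1]{Kunisky}, $M(\Sigma^{\coscov}_N)$ has the law of $\rho\sin(\phi/N)$.
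For $N = 1$ this is the law of $|g|$.
Since $\sin(\phi/N) \leq \frac{\pi}{2N}\sin\phi$, the variable $M(\Sigma^{\coscov}_N)$ is stochastically dominated by $\frac{\pi}{2N}|g|$.
Taking $N = n$ gives the upper bound on the infimum.
The other claims follow from Theorem~\ref{thm:gaussian}, taking $N = 7n$ and using $\pi/14 < 1/4$.
\end{proof}

\section{Volumetric zone theorem}

For $V \subseteq \SS^{d-1}$, let $V_\alpha$ be the set of points of the sphere at angular distance at most $\alpha$ from $V$.
The zone of half-width $\theta \in [0,\pi/2]$ is
\[
  Z(u,\theta) := \{x \in \SS^{d-1} : |\langle x,u\rangle| \leq \sin\theta\},
\]
where $u$ is a unit vector.
For $\theta > \pi/2$, we set $Z(u,\theta) := \SS^{d-1}$.

\begin{theorem}[Volumetric zone theorem for polynomials]
\label{thm:sphere}
Let $d \geq 2$.
Let $P$ be a real polynomial of degree $n \geq 1$ that does not vanish identically on $\SS^{d-1}$, and let $V = \{x \in \SS^{d-1} : P(x) = 0\}$.
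If $P$ is homogeneous, then for all $\alpha > 0$ and any unit vector $u$,
\[
  \sigma_{d-1}(V_\alpha) \leq \sigma_{d-1}(Z(u,8n\alpha)).
\]
For general $P$, the same holds with $16$ in place of $8$.
\end{theorem}

\begin{proof}
We first reduce to the homogeneous case.
The polynomial $P(x)P(-x)$ is even.
Multiplying its homogeneous parts by powers of $|x|^2$ gives a homogeneous polynomial of degree $2n$ that agrees with it on the sphere, and hence vanishes on $V$.
This polynomial is nonzero, because a product of two nonzero analytic functions on the connected manifold $\SS^{d-1}$ is nonzero.

So let $P$ be homogeneous.
We may assume that $n\alpha < \pi/16$, since otherwise the zone is the whole sphere.
Put
\[
  v = \sigma_{d-1}(V_\alpha), \qquad r = n\alpha\sqrt d.
\]
The zero set of $P$ is a cone, so $X/|X| \in V_\alpha$ implies $\delta_P(X) \leq \alpha|X|$.
As $X/|X|$ is uniform and independent of $|X|$, inequality \eqref{eq:real-key} gives
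\begin{equation}
\label{eq:sphere-key}
  e^{-kn\varepsilon} \leq 1-v+v\,\EE\left[F_k\left(\frac{\alpha^2|X|^2}{\varepsilon^2}\right)\right].
\end{equation}
Take $k = 1$ and $\varepsilon = \alpha\sqrt{2d}$.
By Jensen's inequality $\EE[\exp(-|X|^2/(2d))] \geq e^{-1/2}$, so
\begin{equation}
\label{eq:sphere-small}
  v \leq \sqrt e\,(1-e^{-\sqrt2\,r}) \leq \sqrt{2e}\,r.
\end{equation}

Let $\omega$ be the angular distance from a uniform point of the sphere to $u^\perp$.
Its density on $[0,\pi/2]$ is proportional to $\cos^{d-2}\theta$, and we must show that $v \leq \PP[\omega \leq 8n\alpha]$.
The density is nonincreasing, so $\PP[\omega \leq 8n\alpha] \geq 16n\alpha/\pi$.
If $d \leq 4$, then \eqref{eq:sphere-small} gives $v \leq \sqrt{8e}\,n\alpha \leq 16n\alpha/\pi$, and we are done.

Suppose that $d \geq 5$.
The function $e^{\theta^2/2}\cos\theta$ is decreasing on $[0,\pi/2]$.
Hence the ratio of the density of $\omega$ to that of $|g|/\sqrt{d-2}$ is nonincreasing, and the second variable stochastically dominates the first.
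Since $8\sqrt{d-2} \geq 6\sqrt d$, it suffices to prove
\begin{equation}
\label{eq:sphere-goal}
  1-v \geq \PP[|g| > 6r].
\end{equation}
For $r \leq 0.55$, this follows from \eqref{eq:sphere-small} and Proposition~\ref{prop:elementary}.

For $r > 0.55$, we use \eqref{eq:sphere-key} with $\varepsilon = 1/n$ and $k = \lceil 11r^2\rceil$.
By the inequality of arithmetic and geometric means,
\[
  \EE[|X|^{2k}] = d(d+2)\cdots(d+2k-2) \leq (d+k)^k.
\]
Therefore
\[
  \EE\left[F_k(n^2\alpha^2|X|^2)\right]
  \leq \frac{(n^2\alpha^2(d+k))^k}{k!}
  \leq \frac{e^k}{\sqrt{2\pi k}}\left(\frac{r^2}{k}+n^2\alpha^2\right)^k
  \leq \frac12e^{-k},
\]
where the last step uses $1/11+\pi^2/256 < 0.13 < e^{-2}$.
By \eqref{eq:sphere-key},
\[
  1-v \geq \frac12e^{-k} \geq \frac{1}{2e}e^{-11r^2} \geq e^{-18r^2} \geq \PP[|g| > 6r],
\]
since $e^{7r^2} > e^2 > 2e$.
This proves \eqref{eq:sphere-goal}.
\end{proof}

In the form of the volumetric zone conjecture of \cite{Kunisky}, the result reads as follows.

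\begin{corollary}
\label{cor:fan}
In the setting of Theorem~\ref{thm:sphere}, suppose that $P$ is homogeneous.
Let $N = 13n$ and $v_j = (\cos(j\pi/N),\sin(j\pi/N),0,\dots,0)$.
Then, for all $\alpha > 0$,
\[
  \sigma_{d-1}(V_\alpha) \leq \sigma_{d-1}\left(\bigcup_{j=1}^{N}Z(v_j,\alpha)\right).
\]
\end{corollary}

\begin{proof}
Let $\rho \in [0,1]$ be the length of the projection of a uniform point of the sphere to the first two coordinates, and let $\phi \sim \Unif([0,\pi/2])$ be independent of $\rho$.
The angular distance from a uniform point to $\bigcup_j v_j^\perp$ has the law of $\theta_N = \arcsin(\rho\sin(\phi/N))$, and $\theta_1$ has the law of $\omega$ above.
By concavity of the sine,
\[
  \theta_N \leq \frac{\rho\phi}{N} \leq \frac{\pi}{2N}\rho\sin\phi \leq \frac{\pi}{2N}\theta_1 \leq \frac{\theta_1}{8n}.
\]
Hence $\PP[\theta_N \leq \alpha] \geq \PP[\omega \leq 8n\alpha]$, and Theorem~\ref{thm:sphere} applies.
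\end{proof}

\section{A sharp inequality for complex Gaussian vectors}

When the Gaussian vector has an imaginary part, we may let all the multiplicities in Theorem~\ref{thm:key} tend to infinity.
The functions $F_k$ then become indicators, and no constant is lost.

\begin{theorem}
\label{thm:complex}
Let $\eta > 0$ and $W = X+i\eta Y$.
For all polynomials $P_1,\dots,P_m$ on $\CC^d$ of degrees $n_1,\dots,n_m \geq 1$, and all $t_1,\dots,t_m > 0$,
\[
  \PP\left[\delta_{P_j}(W) \geq t_j \text{ for all } j\right] \geq \exp\left(-\frac{1}{2\eta}\sum_{j=1}^m n_jt_j^2\right).
\]
For each $\eta$, the constant $1/(2\eta)$ is best possible.
Equality holds if $\eta = 1$, $m \leq d$, and $P_j(z) = z_j$.
\end{theorem}

\begin{proof}
In \eqref{eq:key}, take $k_j = \lceil t_j^2/\varepsilon^2\rceil$ and let $\varepsilon \to 0$.
By \eqref{eq:q}, we have $-\log q(1/\varepsilon,\eta/\varepsilon) \sim \varepsilon^2/(2\eta)$, so the right side tends to the claimed bound.
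The integrand on the left is at most $1$.
It tends to zero wherever $\delta_{P_j}(W) < t_j$ for some $j$, because $\varepsilon^2G_{k_j} \to t_j^2$ in probability.
The inequality follows by dominated convergence on that event.

For $m = 1$ and $P_1(z) = z_1$, the density of $W_1$ at the origin is $1/(2\pi\eta)$.
Thus $\PP[|W_1| < t] \sim t^2/(2\eta)$ as $t \to 0$, and the constant cannot be lowered.
If $\eta = 1$, the coordinates are independent and $\PP[|W_j| \geq t] = e^{-t^2/2}$, which gives the case of equality.
\end{proof}

For linear forms and $\eta = 1$, this shows that in the circularly symmetric complex version of Conjecture~\ref{conj:kunisky}, the identity covariance is a minimizer.

\section{Discussion}
\label{sec:discussion}

\subsection{Related work}

The closest earlier results are those of Glazyrin, Karasev, and Polyanskii \cite{GKP}, who extended the proofs of the zone theorem by Ortega-Moreno \cite{OM} and Zhao \cite{Zhao} to arbitrary polynomials.
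Their constants are sharp, and their conclusion is the existence of one point, obtained by maximizing the modulus of a polynomial.
Theorem~\ref{thm:sphere} has a worse constant and bounds the measure of the uncovered set.
The idea of asking for that measure is due to Kunisky \cite{Kunisky}, in the case of great subspheres.
For planks in a Euclidean ball, Bakaev and Polyanskii \cite{BP} recently showed that a single central plank covers the most volume for a given total width.

Volumes of neighborhoods of real algebraic sets have been studied by Wongkew \cite{Wongkew}, by B\"urgisser, Cucker, and Lotz \cite{BCL}, by Lotz \cite{Lotz}, and by Basu and Lerario \cite{BL}, with applications to condition numbers.
These works also treat caps, balls, or higher codimension, which we do not.
For a hypersurface in the whole sphere, the bound of \cite[Theorem 1.2]{BCL} has first term $8n(d-1)\sin\alpha$ to leading order, so it is void once $n\alpha$ exceeds a constant times $1/d$.
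Theorem~\ref{thm:sphere} is nontrivial for all $n\alpha < \pi/16$ in the homogeneous case.
At the infinitesimal level, Kane \cite{Kane} bounded the Gaussian surface area of a polynomial threshold function of degree $n$ by $n/\sqrt{2\pi}$.

The case $\eta = 1$ of Theorem~\ref{thm:complex} is a volumetric counterpart of Ball's complex plank theorem \cite{Ball} and of its polynomial extension in \cite{GKP}.
For one hypersurface, that case is a Gaussian analogue of Gray's formula for tubes in complex projective space \cite{Gray}.
Klartag \cite{Klartag} proved sharp bounds in the opposite direction for Gaussian neighborhoods of complex-analytic sets.

The tools used above are classical.
The function $\beta_Q$ is a partial Bergman density, and its decay near a divisor of high multiplicity is well known; see Ross and Singer \cite{RS}.
For $b = 0$, the spectrum of $T$ is a form of Mehler's formula, and in general $T$ is a squeezed thermal state in the sense of quantum optics \cite{GQI}.
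Our contribution is to combine these with a count of multiples, which gives Theorem~\ref{thm:key} and applies to real Gaussian points with no dependence on the dimension.

\subsection{The constants}
\label{sec:constants}

The $t$-neighborhood of the zeros of
\[
  P(x) = \prod_{j=1}^n\left(x_1-(2j-n-1)t\right)
\]
is the slab $\{|x_1| \leq nt\}$, so the constant in Theorem~\ref{thm:gaussian} must be at least $1$.
Similarly, for $n\alpha \leq \pi/2$, the polynomial $\prod_{j}(x_1-\sin((2j-n-1)\alpha))$ has $V_\alpha = Z((1,0,\dots,0),n\alpha)$.
It has the parity of $n$, so it agrees on the sphere with a homogeneous polynomial of degree $n$.
Thus the constants in Theorem~\ref{thm:sphere} must also be at least $1$.

These examples show that evenly spaced hyperplanes through the origin are not extremal among polynomials.
Take $n = 2$, and write $s = \PP[|g| \leq t]$.
The slab $\{|x_1| \leq 2t\}$ has Gaussian measure $2s-O(s^3)$, while $\PP[M(\Sigma^{\coscov}_2) \leq t] = 2s-s^2$.
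So $7n$ cannot be replaced by $n$ in Corollary~\ref{cor:cosine}.
We expect the parallel configurations to be the true extremizers.

\begin{conjecture}
For real polynomials and distance to the real zero set, Theorems~\ref{thm:gaussian} and~\ref{thm:sphere} hold with constant $1$.
\end{conjecture}

No such statement holds for the uniform measure on the unit ball, with any absolute constant.
The $(1/d)$-neighborhood of the quadric $\{|x|^2 = 1\}$ contains a fraction at least $1-1/e$ of the ball, while a central plank of half-width $C/d$ contains a fraction $O(C/\sqrt d)$.
The theorem of \cite{BP} therefore has no dimension-free extension to polynomials.
Finally, we have not proved a real version of Theorem~\ref{thm:complex} for unequal widths, in which $nt$ in Theorem~\ref{thm:gaussian} would be replaced by $\sum_j n_jt_j$.

\end{document}
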